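# Operator Scaling and Hidden Convexity of Weighted Sum Rate Maximization in Quasi-Invertible MIMO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted sum rate maximization over all transmit covariance matrices, that is, over beams and powers jointly, in multiple-input multiple-output (MIMO) interference networks with linear power and interference temperature constraints. Inputs are Gaussian and interference is treated as noise. For networks with square invertible direct channels, we show that a quasi-invertibility condition on linear operators gives this nonconvex problem a hidden convexity related to operator scaling. The rate region is then convex, every stationary point is globally optimal, and, for bounded weights, an $\epsilon$-optimal design is computable in time polynomial in the input length and $1/\epsilon$. Under a total power constraint, the condition holds whenever $\mathsf{SNR}\ge(1+\mathsf{INR})^2$, where $\mathsf{SNR}$ is the signal-to-noise ratio under channel inversion and $\mathsf{INR}$ is the largest feasible interference-to-noise ratio. This convexity threshold is sharp to within an additive 2. Under arbitrary linear constraints, global optimality and the algorithm persist if $\mathsf{SNR}\ge5\omega(1+\mathsf{INR})^3$, where $\omega$ depends on the weights, antennas, and topology. No smaller exponent excludes spurious local maxima. Finally, the total power problem is NP-hard if the exponent 2 is lowered. For every non-square antenna configuration, it is NP-hard even when $\mathsf{SNR}$ exceeds any fixed power of $1+\mathsf{INR}$.

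**Index Terms**

Optimization, MIMO interference network, cognitive radio, quasi-invertibility, positive maps, matrix geometric mean, operator scaling, NP-hardness.

## I. Introduction

Links that share a band must choose their beams and powers together, subject to power budgets and, in cognitive radio networks, to limits on the interference at protected receivers. The usual design objective is the weighted sum rate. Its maximization is NP-hard for single-antenna links [2] and for multiple-input single-output (MISO) links [3]. With two antennas at every node, even max-min fairness is NP-hard [4].

The algorithms used for MIMO networks therefore aim at stationary points. They include weighted mean square error minimization [5], successive convex approximation [6], polite water-filling [7], and minimax duality [8]. Global search is possible [9], but has no polynomial complexity guarantee. The objective is concave when the interference is sufficiently weak relative to the noise [10], a regime that excludes interference-limited operation.

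Nonnegative matrix theory gives a different route to global optimality. If an interference matrix has a nonnegative quasi-inverse, then power control is a convex problem in the rate domain. This was shown for a total power constraint in [11] and for several constraints in [12], and it is related to Friedland's convexity theorem for the spectral radius [13]. Recent works obtain convex rate regions from inverse Z-matrices [14] and optimize over them [15]. Lai, Zheng, Lee, and Tan [1] brought quasi-invertibility to the joint design of beamforming and power control in MISO networks. They aggregate the constraints, solve a convex problem for fixed beams, and update the beams in an outer loop. All these convexity theorems concern one scalar power per link. They leave open whether the joint design has a hidden convexity.

In this paper, we show that the answer depends on whether the direct channels are square. If they are, the total received covariances can serve as variables. Quasi-invertibility then says that the interference-plus-noise covariances are a positive linear map of these variables. The geometric mean of matrices replaces the logarithmic change of variables of the scalar theory, and Ando's inequality [16], [17] replaces the log-convexity of the spectral radius. The resulting objective is a weighted form of the one in operator scaling [18], whose geodesic convexity is known [19], [20]. To our knowledge, this connection is new, and so is a polynomial-time global guarantee for MIMO covariance optimization with arbitrary topology and interference far above the noise.

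Our contributions are the following.

- For square networks, operator quasi-invertibility implies that the rate region is convex and that all stationary points are optimal. With one constraint, it holds if $\mathsf{SNR}\ge(1+\mathsf{INR})^2$, for any numbers of links and antennas.
- For square networks with arbitrary linear constraints, including per-link and per-antenna budgets, all stationary points are optimal if $\mathsf{SNR}\ge5\omega(1+\mathsf{INR})^3$.
- In both cases, successive convex approximation reaches the global optimum with an iteration bound that is polylogarithmic in the channel gains.
- Both exponents are sharp, in the senses stated in Section VI. For non-square links, including the MISO model of [1], the joint design stays NP-hard under any polynomial gap between $\mathsf{SNR}$ and $\mathsf{INR}$.

Section II gives the model. Section III develops operator quasi-invertibility, and Section IV treats arbitrary constraints. Section V presents the algorithm, Section VI gives counterexamples and hardness results, and Section VII concludes. The proofs are in the Appendix.

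*Notation:* $\mathbb S$ is the real space of block-diagonal Hermitian matrices with one block $\mathbf X_l$ per link, and $\langle\mathbf X,\mathbf Z\rangle=\operatorname{tr}(\mathbf X\mathbf Z)$. The semidefinite order is $\preceq$. A linear map on $\mathbb S$ is *positive* if it preserves positive semidefiniteness. The identity map is $\mathcal I$, and $\mathcal B^*$ is the adjoint of $\mathcal B$. Logarithms are natural.

## II. MIMO System Model and Optimization

### A. System Formulation

There are $L$ links. Receiver $l$ has $d_l$ antennas and observes $\sum_i\mathbf H_{li}\mathbf s_i$ in Gaussian noise of covariance $\mathbf I$. The input $\mathbf s_i$ is circularly symmetric Gaussian with covariance $\mathbf P_i$, whose eigenvectors and eigenvalues are the beams and their powers. With $\mathbf P=\operatorname{diag}(\mathbf P_1,\dots,\mathbf P_L)$ and interference treated as noise, the rates are
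$$r_l(\mathbf P)=\log\det\Big(\mathbf I+\sum_i\mathbf H_{li}\mathbf P_i\mathbf H_{li}^\dagger\Big)-\log\det\Big(\mathbf I+\sum_{i\ne l}\mathbf H_{li}\mathbf P_i\mathbf H_{li}^\dagger\Big).$$

The network is *square* if every $\mathbf H_{ll}$ is square and invertible. The $d_l$ may differ. We assume this throughout, except in Theorem 6(a). Define a positive map $\mathcal F$ and a matrix $\mathbf N\succ0$ by
$$(\mathcal F\mathbf P)_l=\mathbf H_{ll}^{-1}\Big(\sum_{i\ne l}\mathbf H_{li}\mathbf P_i\mathbf H_{li}^\dagger\Big)\mathbf H_{ll}^{-\dagger},\qquad\mathbf N_l=\mathbf H_{ll}^{-1}\mathbf H_{ll}^{-\dagger}.$$
The normalized interference-plus-noise covariance and received covariance are
$$\mathbf Q(\mathbf P)=\mathcal F\mathbf P+\mathbf N,\qquad\mathbf Y(\mathbf P)=\mathbf P+\mathbf Q(\mathbf P),$$
so that $r_l=\log\det\mathbf Y_l-\log\det\mathbf Q_l$.

### B. Problem Formulation

Given weights $w_l>0$, we consider
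$$\begin{array}{ll}\text{maximize}&f(\mathbf P)=\sum_lw_lr_l(\mathbf P)\\ \text{subject to}&\mathbf P\in\mathcal P=\{\mathbf P\succeq0:\ \langle\mathbf A_k,\mathbf P\rangle\le1,\ k=1,\dots,K\},\end{array}\tag{1}$$
where $\mathbf A_k\succeq0$ is block diagonal and $\sum_k\mathbf A_k\succ0$. "Linear constraints" always means constraints of this form. They cover total, per-link, and per-antenna budgets, and caps on the interference power at protected receivers.

The optimal value is $f^\star$, and the *rate region* is $\mathcal R=\{\mathbf r\ge0:\mathbf r\le\mathbf r(\mathbf P)\text{ for some }\mathbf P\in\mathcal P\}$. A point $\mathbf P\in\mathcal P$ is *stationary* if $\langle\nabla f(\mathbf P),\mathbf P'-\mathbf P\rangle\le0$ for all $\mathbf P'\in\mathcal P$, which is equivalent to the Karush-Kuhn-Tucker (KKT) conditions. It is *saturated* if $\max_k\langle\mathbf A_k,\mathbf P\rangle=1$.

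Two numbers summarize the network:
$$\mathsf{SNR}=\max\{s:s\mathbf N\in\mathcal P\},\qquad\mathsf{INR}=\min\{\eta:\mathcal F\mathbf P\preceq\eta\mathbf N\text{ for all }\mathbf P\in\mathcal P\}.$$
The first is the signal-to-noise ratio that channel inversion delivers to all receive antennas at once. The second is the largest interference-to-noise ratio that a feasible design can cause in any direction. For a total power budget $\bar p$,
$$\mathsf{SNR}=\frac{\bar p}{\sum_l\|\mathbf H_{ll}^{-1}\|_F^2},\qquad\mathsf{INR}=\bar p\,\max_{l\ne i}\|\mathbf H_{li}\|_2^2.\tag{2}$$

Let $\mathbf W=\operatorname{diag}(w_l\mathbf I_{d_l})$, $\bar w=\operatorname{tr}\mathbf W$, and $\ell(\mathbf X)=\sum_lw_l\log\det\mathbf X_l$, so that $f=\ell(\mathbf Y)-\ell(\mathbf Q)$. Fix $D\ge1$ such that $\mathbf Y(\mathbf P)\preceq e^D\mathbf N$ on $\mathcal P$. For $\mathbf P^\circ\in\mathcal P$ and $\mathbf Q^\circ=\mathbf Q(\mathbf P^\circ)$, define
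$$\varphi(\mathbf P;\mathbf P^\circ)=\ell(\mathbf Y(\mathbf P))-\ell(\mathbf Q^\circ)-\langle\mathbf W(\mathbf Q^\circ)^{-1},\mathbf Q(\mathbf P)-\mathbf Q^\circ\rangle .$$
This is a concave lower bound on $f$ with the same value and gradient at $\mathbf P^\circ$. We call $\mathbf P^\circ$ *certifiable* if
$$\max_{\mathbf P\in\mathcal P}\varphi(\mathbf P;\mathbf P^\circ)\ge(1-t)f(\mathbf P^\circ)+tf^\star-9\bar wD^2t^2\quad\text{for }0\le t\le\frac1{8D}.\tag{3}$$
At such a point, one convex program bounds the gap to the global optimum, as part (c) below shows.

**Lemma 1:**

(a) Multiplying $\mathbf P\succeq0$ by $c\ge1$ lowers no rate, and every stationary point is saturated.

(b) If $\mathbf X\succeq0$ and $\pm(\mathbf Q(\mathbf X)-\mathbf Q^\circ)\preceq x\mathbf Q^\circ$ with $x\le1/2$, then $f(\mathbf X)-\varphi(\mathbf X;\mathbf P^\circ)\le\bar wx^2$.

(c) If $\mathbf P^\circ$ is certifiable, then
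$$\max_{\mathbf P\in\mathcal P}\varphi(\mathbf P;\mathbf P^\circ)-f(\mathbf P^\circ)\ge\frac{(f^\star-f(\mathbf P^\circ))^2}{36\bar wD^2}.\tag{4}$$
In particular, a certifiable stationary point is globally optimal.

The proof is given in Appendix A.

## III. Operator Quasi-Invertibility and Hidden Convexity

### A. Convexity of the Rate Region

Following the scalar construction in [1], [11], [12], we absorb the $k$th constraint into the positive map
$$\mathcal B_k\mathbf X=\mathcal F\mathbf X+\langle\mathbf A_k,\mathbf X\rangle\mathbf N.$$

**Definition 1 (Operator Quasi-Invertibility):** A positive map $\mathcal B$ is *quasi-invertible* if $\mathcal I+\mathcal B$ is invertible and $\tilde{\mathcal B}=(\mathcal I+\mathcal B)^{-1}\mathcal B$ is positive.

When all $d_l=1$, this is the matrix condition used in [1]. If constraint $k$ is tight at $\mathbf P$, then $\mathbf Q(\mathbf P)=\tilde{\mathcal B}_k\mathbf Y(\mathbf P)$. We will interpolate between two designs through their received covariances. For positive definite $\mathbf X[0],\mathbf X[1]\in\mathbb S$, the *geodesic* joining them is
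$$\mathbf X[t]=\mathbf X[0]^{1/2}\big(\mathbf X[0]^{-1/2}\mathbf X[1]\mathbf X[0]^{-1/2}\big)^t\,\mathbf X[0]^{1/2},\qquad0\le t\le1 .$$
The following facts are classical [16], [17]. Appendix B includes a short proof.

**Lemma 2:** Let $\mathbf X[t]$ and $\mathbf Z[t]$ be geodesics.

(a) The log-determinant of each block of $\mathbf X[t]$ is affine in $t$. Moreover, $\mathbf X[t]\preceq(1-t)\mathbf X[0]+t\mathbf X[1]$ and $\mathbf X''=\mathbf X'\mathbf X^{-1}\mathbf X'$. If $e^{-D}\mathbf X[0]\preceq\mathbf X[1]\preceq e^D\mathbf X[0]$, then $e^{-tD}\mathbf X[0]\preceq\mathbf X[t]\preceq e^{tD}\mathbf X[0]$.

(b) (Ando) If $\Phi$ is a positive map and $\Phi\mathbf X[t]\preceq\mathbf Z[t]$ for $t=0,1$, then this holds for all $t\in[0,1]$.

**Theorem 1:** Consider a square network in which every block of every $\mathbf A_k$ is nonzero and every $\mathcal B_k$ is quasi-invertible. Then $\mathcal R$ is convex. For all positive weights, every saturated point is certifiable, and every stationary point of (1) is globally optimal.

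The proof is given in Appendix C. The theorem places no restriction on the ranks of the optimal covariances. It therefore covers the choice of which links and how many streams to activate. The assumption on the blocks is automatic when $K=1$.

### B. Operator Scaling and Tight Relaxation

**Corollary 1:** Consider a square network.

(a) If $K=1$ and $\mathcal B=\mathcal B_1$ is quasi-invertible, then
$$f^\star=\max\big\{\ell(\mathbf Y)-\ell(\tilde{\mathcal B}\mathbf Y):\ \mathbf Y\succ0,\ \tilde{\mathcal B}\mathbf Y\preceq\mathbf Y\big\}.\tag{5}$$
The feasible set of (5) contains the geodesic between any two of its points, and the objective is concave along it. If an optimal $\mathbf P$ is positive definite, its covariances satisfy
$$\tilde{\mathcal B}\mathbf Y=\mathbf Q,\qquad\tilde{\mathcal B}^*(\mathbf W\mathbf Q^{-1})=\mathbf W\mathbf Y^{-1}.\tag{6}$$

(b) For any $K$, let $\mathbf P$ be stationary with KKT multipliers $\lambda_k$, and let $\mathbf A_\theta=\sum_k\lambda_k\mathbf A_k/\sum_k\lambda_k$. Suppose that $\mathbf A_\theta\succ0$ and that $\mathcal F+\langle\mathbf A_\theta,\cdot\rangle\mathbf N$ is quasi-invertible. Then $\mathbf P$ is globally optimal, and relaxing the $K$ constraints to $\langle\mathbf A_\theta,\mathbf P\rangle\le1$ does not change $f^\star$.

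The proof is given in Appendix D.

*Remark 1:* For $\mathbf W=\mathbf I$, (6) says that $\mathbf X\mapsto\mathbf Q^{-1/2}\tilde{\mathcal B}(\mathbf Y^{1/2}\mathbf X\mathbf Y^{1/2})\mathbf Q^{-1/2}$ is doubly stochastic. Finding such a normalization is the operator scaling problem [18]. The extra constraint in (5) expresses $\mathbf P\succeq0$. Part (b) carries the tight relaxation of [1] from powers to covariances.

### C. An Explicit Threshold

**Theorem 2:** In a square network with $K=1$, the map $\mathcal B_1$ is quasi-invertible if
$$\mathsf{SNR}\ge(1+\mathsf{INR})^2.\tag{7}$$
Hence all conclusions of Theorem 1 hold under (7).

The proof is given in Appendix E. For several constraints with $\mathbf A_k\succ0$, it suffices that (7) hold for each constraint taken alone.

*Remark 2:* Condition (7) involves neither the weights nor the directions of the cross channels, and it allows $\mathsf{INR}$ to be arbitrarily large. For example, $\mathsf{INR}=10$ dB and $\mathsf{SNR}=21$ dB satisfy it. It resembles the condition under which treating interference as noise is within a constant gap of capacity in single-antenna networks [22].

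## IV. Arbitrary Power and Interference Temperature Constraints

Per-link budgets have zero blocks and fall outside Theorem 1. The same geodesics still apply to them, at the cost of a stronger condition.

Partition the links into groups so that each constraint involves the transmitters of one group only. A single group is always allowed. For a group $G$, let $\bar w_G$ be the sum of $w_ld_l$ over the links that belong to $G$ or receive interference from $G$. Define
$$\omega=\max_G\frac{\bar w_G}{\min_{l\in G}w_l}.$$
We always have $1\le\omega\le\bar w/\min_lw_l$. Suppose that the budgets are per link or per antenna, the weights are equal, all $d_l=d$, and each transmitter reaches at most $\Delta$ other receivers. Then singleton groups give $\omega\le d(\Delta+1)$, whatever the size of the network.

**Theorem 3:** Consider a square network with arbitrary linear constraints, and suppose that
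$$\mathsf{SNR}\ge5\omega(1+\mathsf{INR})^3.\tag{8}$$
Then:

(a) For every $\mathbf P^\circ\in\mathcal P$, each maximizer $\bar{\mathbf P}$ of $\varphi(\cdot;\mathbf P^\circ)$ on $\mathcal P$ satisfies $\mathbf Y(\bar{\mathbf P})\succeq5(1+\mathsf{INR})^2\mathbf N$.

(b) Every $\mathbf P^\circ\in\mathcal P$ with $\mathbf Y(\mathbf P^\circ)\succeq2(1+\mathsf{INR})\mathbf N$ is certifiable.

(c) Every stationary point of (1) is globally optimal.

The proof is given in Appendix F. Here a geodesic may leave the feasible set, and we show that an exact penalty function is concave along it.

## V. Joint Transmit Beamforming and Power Control Algorithm

The geodesics are needed only in the analysis. The algorithm is the familiar successive convex approximation (cf. [6]), followed by a rescaling.

**Algorithm 1 (Joint Beamforming and Power Control):**

Initialize $\mathbf P^{(0)}=\mathsf{SNR}\cdot\mathbf N$.

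1. Compute a maximizer $\bar{\mathbf P}$ of the concave function $\varphi(\cdot;\mathbf P^{(j)})$ on $\mathcal P$.
2. Set $\mathbf P^{(j+1)}=\bar{\mathbf P}/\max_k\langle\mathbf A_k,\bar{\mathbf P}\rangle$.
3. Increase $j$ and repeat.

**Theorem 4:** Under the hypotheses of Theorem 1 or Theorem 3,
$$f^\star-f(\mathbf P^{(j)})\le\frac{36\bar wD^2}{j},\qquad j\ge1 .$$
For rational data, a feasible $\mathbf P$ with $f(\mathbf P)\ge f^\star-\epsilon$ can be computed in time polynomial in the input length and $\bar w/\epsilon$.

The proof is given in Appendix G.

*Remark 3:* Comparing a surrogate step with a step along a geodesic follows Weber and Sra [21]. Their bound involves a Euclidean smoothness constant. We use Lemma 1(b) instead, so the gains enter only through the logarithmic quantity $D$. Inequality (4) also gives a stopping rule with a certified global gap.

## VI. Counterexamples and Hardness

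The first result shows how little (7) and (8) can be weakened.

**Theorem 5:**

(a) For every $\eta>0$ and $0<s<(1+\eta)^2-2$, there is a two-link single-antenna network with a total power constraint, $\mathsf{INR}=\eta$, and $\mathsf{SNR}=s$, whose rate region is not convex.

(b) For every sufficiently large $\eta$, there is a three-link single-antenna instance with per-link budgets, $\omega=3$, $\mathsf{INR}=\eta$, and $\mathsf{SNR}=\eta^3/16$, in which (1) has a local maximum that is not global.

The proof is given in Appendix H. The second result applies to all algorithms. For non-square direct channels of full rank, we define $\mathsf{SNR}$ and $\mathsf{INR}$ by (2), using pseudoinverses.

**Theorem 6:** Under a total power constraint and with weights in $[1,3]$, computing $f^\star$ to within an additive error of 1 is NP-hard in each of the following classes.

(a) Networks with $N_T$ transmit and $N_R$ receive antennas per link, full-rank direct channels, and $\mathsf{SNR}\ge(1+\mathsf{INR})^c$, for any fixed $N_T\ne N_R$ and $c\ge1$.

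(b) Single-antenna networks with $\mathsf{SNR}\ge(1+\mathsf{INR})^{2-\delta}$, for any fixed $\delta\in(0,1)$.

The proof is given in Appendix I. Encoding binary choices in beam directions is an idea from [3], and the reduction from independent sets builds on [2]. What is added here is hardness under the stated lower bounds on $\mathsf{SNR}$.

*Remark 4:* For $N_T=2$ and $N_R=1$, part (a) remains true if every beam must retain at least half of the largest possible direct gain. For $c\ge3$, every such choice of beams in our instances gives a quasi-invertible power control problem. Thus, unless P = NP, quasi-invertibility for fixed beams does not make the joint MISO design of [1] tractable. By Theorems 2 and 4, the joint $2\times2$ design is tractable under (7).

## VII. Conclusions

For square MIMO networks, quasi-invertibility gives a hidden convexity of the whole joint design, and a standard local method solves it globally. Under a total power constraint, the exponent 2 separates tractable square networks from an NP-hard class, while no exponent suffices for non-square links. Under per-link budgets, the exponent needed to exclude spurious local maxima is 3.

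Our conditions are sufficient and need not be necessary for a given network. They concern the rates in (1), and we make no claim about the Shannon capacity. A running time polynomial in $\log(1/\epsilon)$ remains open, as does the complexity between the exponents 2 and 3 under per-link budgets.

## Appendix

### A. Proof of Lemma 1

(a) We have $r_l(c\mathbf P)=\log\det(\mathbf P_l+\mathbf R)-\log\det\mathbf R$ with $\mathbf R=(\mathcal F\mathbf P)_l+\mathbf N_l/c$, and this is nonincreasing in $\mathbf R$. The derivative of $f(c\mathbf P)$ at $c=1$ is $\langle\mathbf W(\mathbf Q^{-1}-\mathbf Y^{-1}),\mathbf N\rangle$, which is positive if $\mathbf P\ne0$. Also, $\nabla f(0)=\mathbf W\mathbf N^{-1}\succ0$. Hence an unsaturated point is not stationary.

(b) The difference is $\sum_lw_l\sum_u(u-\log(1+u))$, where $1+u$ ranges over the eigenvalues of $(\mathbf Q_l^\circ)^{-1}\mathbf Q(\mathbf X)_l$. For $|u|\le1/2$, we have $u-\log(1+u)\le u^2$.

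(c) Since $0\le f\le\bar wD$ on $\mathcal P$, the value $t=(f^\star-f(\mathbf P^\circ))/(18\bar wD^2)$ is allowed in (3), and it gives (4). A stationary $\mathbf P^\circ$ maximizes the concave function $\varphi(\cdot;\mathbf P^\circ)$, so the left side of (4) is then zero. ∎

### B. Proof of Lemma 2

We can write $\mathbf X[t]=\mathbf Ce^{t\boldsymbol\Lambda}\mathbf C^\dagger$ with $\mathbf C$ invertible and block diagonal and $\boldsymbol\Lambda$ real diagonal. Part (a) then reduces to scalar statements.

For (b), this representation gives $\Phi\mathbf X[t]=\sum_je^{t\lambda_j}\mathbf E_j$ with $\mathbf E_j\succeq0$. Suppose that the claim holds at $s$ and $t$, and let $m=(s+t)/2$. Then
$$\begin{bmatrix}\mathbf Z[s]&\Phi\mathbf X[m]\\ \Phi\mathbf X[m]&\mathbf Z[t]\end{bmatrix}\succeq\sum_j\begin{bmatrix}e^{s\lambda_j}&e^{m\lambda_j}\\ e^{m\lambda_j}&e^{t\lambda_j}\end{bmatrix}\otimes\mathbf E_j\succeq0 .$$
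The geometric mean $\mathbf Z[m]$ of $\mathbf Z[s]$ and $\mathbf Z[t]$ is the largest Hermitian off-diagonal block for which the left matrix is positive semidefinite [16], [17, Ch. 4]. So the claim holds at $m$. Bisection and continuity complete the proof. ∎

### C. Proof of Theorem 1

*Step 1 (signs).* Let $\mathcal T_k=(\mathcal I+\mathcal B_k)^{-1}=\mathcal I-\tilde{\mathcal B}_k$, $\mathbf M_k=\mathcal T_k\mathbf N$, and $\nu_k(\mathbf X)=\langle\mathbf A_k,\mathcal T_k\mathbf X\rangle$. Expanding $\tilde{\mathcal B}_k=\mathcal T_k\mathcal B_k=\mathcal B_k\mathcal T_k$ gives
$$\langle\mathbf A_k,\mathbf X\rangle\mathbf M_k+\mathcal F\mathbf X=\tilde{\mathcal B}_k\mathbf X+\tilde{\mathcal B}_k\mathcal F\mathbf X,\qquad\nu_k(\mathbf X)\mathbf N+\mathcal F\mathbf X=\tilde{\mathcal B}_k\mathbf X+\mathcal F\tilde{\mathcal B}_k\mathbf X .$$
Take $\mathbf X\succeq0$ supported on block $l$. Both right sides are positive semidefinite, and $(\mathcal F\mathbf X)_l=0$. Reading block $l$, and using that this block of $\mathbf A_k$ is nonzero, we obtain $(\mathbf M_k)_l\succeq0$ and $\nu_k(\mathbf X)\ge0$. Thus $\mathbf M_k\succeq0$ and $\nu_k$ is monotone.

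The definition of $\mathbf M_k$ also gives $\mathbf M_k+\mathcal F\mathbf M_k=(1-\langle\mathbf A_k,\mathbf M_k\rangle)\mathbf N$. Since $\mathbf M_k\ne0$, it follows that $\langle\mathbf A_k,\mathbf M_k\rangle<1$.

*Step 2 (comparing the constraints).* Fix $\mathbf Y\succ0$ and $k$. Put $\mathbf X=\mathcal T_k\mathbf Y$ and $c_j=\nu_k(\mathbf Y)-\langle\mathbf A_j,\mathbf X\rangle$. Then $\mathbf Y=(\mathcal I+\mathcal B_j)\mathbf X+c_j\mathbf N$, so $\mathcal T_j\mathbf Y=\mathbf X+c_j\mathbf M_j$. Consequently,
$$\tilde{\mathcal B}_j\mathbf Y=\tilde{\mathcal B}_k\mathbf Y-c_j\mathbf M_j,\qquad\nu_j(\mathbf Y)=\nu_k(\mathbf Y)-c_j\big(1-\langle\mathbf A_j,\mathbf M_j\rangle\big).$$
By Step 1, $k$ attains $\nu(\mathbf Y):=\max_j\nu_j(\mathbf Y)$ exactly when all $c_j\ge0$. For such $k$, the matrix $\Psi(\mathbf Y):=\tilde{\mathcal B}_k\mathbf Y$ is the largest of the $\tilde{\mathcal B}_j\mathbf Y$, and $\mathbf X=\mathbf Y-\Psi(\mathbf Y)$ satisfies
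$$\Psi(\mathbf Y)=\mathcal F\mathbf X+\nu(\mathbf Y)\mathbf N,\qquad\langle\mathbf A_j,\mathbf X\rangle\le\nu(\mathbf Y)\ \text{ for all }j.\tag{9}$$
As maxima of monotone linear maps, $\Psi$ and $\nu$ are monotone and positively homogeneous.

If $\mathbf P$ is saturated with constraint $k$ tight, then $\mathcal T_k\mathbf Y(\mathbf P)=\mathbf P$ and all $c_j\ge0$. Hence $\nu(\mathbf Y(\mathbf P))=1$ and $\Psi(\mathbf Y(\mathbf P))=\mathbf Q(\mathbf P)$.

*Step 3 (interpolation).* Let $\mathbf P[0]$ and $\mathbf P[1]$ be saturated. Let $\mathbf Y[t]$ and $\mathbf Q[t]$ be the geodesics joining their received covariances and their interference-plus-noise covariances. Apply Lemma 2(b) to each $\tilde{\mathcal B}_j$ and to $\mathcal I$. This gives
$$\Psi(\mathbf Y[t])\preceq\mathbf Q[t]\preceq\mathbf Y[t].\tag{10}$$
Both $\mathbf Y[0]$ and $\mathbf Y[1]$ lie between $\mathbf N$ and $e^D\mathbf N$. By Lemma 2(a) and monotonicity, $\nu_t=\nu(\mathbf Y[t])$ lies between $e^{-tD}$ and $e^{tD}$, and $\Psi(\mathbf Y[t])$ lies between $e^{-tD}\mathbf Q[0]$ and $e^{tD}\mathbf Q[0]$. Define
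$$\mathbf P[t]=\big(\mathbf Y[t]-\Psi(\mathbf Y[t])\big)/\nu_t .$$
By (9) and (10), $\mathbf P[t]\in\mathcal P$, with $\mathbf Y(\mathbf P[t])=\mathbf Y[t]/\nu_t$ and $\mathbf Q(\mathbf P[t])=\Psi(\mathbf Y[t])/\nu_t$. Therefore
$$r_l(\mathbf P[t])\ge\log\det\mathbf Y[t]_l-\log\det\mathbf Q[t]_l=(1-t)\,r_l(\mathbf P[0])+t\,r_l(\mathbf P[1]).\tag{11}$$
Every point of $\mathcal R$ is dominated by the rates of a saturated point, so $\mathcal R$ is convex.

Finally, take $\mathbf P[1]$ optimal. For $t\le1/(8D)$,
$$\pm\big(\mathbf Q(\mathbf P[t])-\mathbf Q[0]\big)\preceq(e^{2tD}-1)\mathbf Q[0]\preceq3tD\,\mathbf Q[0].$$
Lemma 1(b) and (11) give (3) for $\mathbf P^\circ=\mathbf P[0]$. The claim on stationary points follows from Lemma 1(a) and (c). ∎

### D. Proof of Corollary 1

(a) If $\mathbf Y$ is feasible in (5), then $\mathbf X=\mathbf Y-\tilde{\mathcal B}\mathbf Y$ is positive semidefinite and nonzero, and $\mathbf Y=(\mathcal I+\mathcal B)\mathbf X$. So the feasible matrices are exactly the positive multiples of $\mathbf Y(\mathbf P)$ with $\mathbf P$ saturated. At such a matrix the objective equals $f(\mathbf P)$, which proves (5). The statements on geodesics follow from Lemma 2, as in (10) and (11). If $\mathbf P\succ0$, the constraint in (5) is inactive, and setting the gradient to zero gives (6).

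(b) The KKT conditions give $\nabla f(\mathbf P)\preceq\sum_k\lambda_k\mathbf A_k$ and $\langle\nabla f(\mathbf P),\mathbf P\rangle=\sum_k\lambda_k$, which is positive by Appendix A. So $\mathbf P$ is stationary for the relaxed problem. By Theorem 1 it is optimal there, and hence also in (1). ∎

### E. Proof of Theorem 2

Write $\mathcal B=\mathcal B_1$, $\mathbf A=\mathbf A_1$, $S=\mathsf{SNR}=1/\langle\mathbf A,\mathbf N\rangle$, and $\kappa=1+\mathsf{INR}$. For $\mathbf X\succeq0$,
$$\langle\mathbf A,\mathbf X\rangle\mathbf N\preceq\mathcal B\mathbf X\preceq\kappa\langle\mathbf A,\mathbf X\rangle\mathbf N .$$
In particular, $\mathcal B\mathbf N\preceq(\kappa/S)\mathbf N$. By (7),
$$\mathcal B^2\mathbf X\preceq(\kappa^2/S)\langle\mathbf A,\mathbf X\rangle\mathbf N\preceq\mathcal B\mathbf X,$$
so $\mathcal B-\mathcal B^2$ is positive.

If $\kappa>1$, the spectral radius of $\mathcal B$ is at most $\kappa/S<1$. Then $\tilde{\mathcal B}=\sum_{j\ge0}\mathcal B^{2j}(\mathcal B-\mathcal B^2)$ is positive. If $\kappa=1$, then $\mathcal B^2=\mathcal B/S$ and $\tilde{\mathcal B}=\mathcal B/(1+1/S)$. ∎

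### F. Proof of Theorem 3

Write $S=\mathsf{SNR}$, $\eta=\mathsf{INR}$, $\kappa=1+\eta$, and $\sigma=\eta/S$. Since $S\mathbf N\in\mathcal P$, we have $\mathcal F\mathbf N\preceq\sigma\mathbf N$.

For $\mathbf X\succeq0$, let $|\mathbf X|=\langle\mathbf W\mathbf N^{-1},\mathbf X\rangle$. Let $\mathbf X_G$ be $\mathbf X$ with the blocks outside $G$ set to zero, and let $a_G(\mathbf X)$ be the largest $\langle\mathbf A_k,\mathbf X\rangle$ over the constraints of $G$. Then
$$\mathbf X_G\preceq\frac{|\mathbf X_G|}{\min_{l\in G}w_l}\mathbf N_G,\qquad|\mathcal F\mathbf N_G|\le\sigma\bar w_G,\qquad a_G(\mathbf N_G)\le\frac1S .$$
Summing over the groups yields
$$|\mathcal F\mathbf X|\le\sigma\omega|\mathbf X|,\qquad\sum_G\bar w_G\,a_G(\mathbf X)\le\frac\omega S|\mathbf X|.\tag{12}$$

*Proof of (a).* Let $\bar{\mathbf Y}=\mathbf Y(\bar{\mathbf P})$. The derivative of $\varphi$ at $\bar{\mathbf P}$ in direction $\mathbf X$ is
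$$\Gamma(\mathbf X)=\langle\mathbf W\bar{\mathbf Y}^{-1},\mathbf X+\mathcal F\mathbf X\rangle-\langle\mathbf W(\mathbf Q^\circ)^{-1},\mathcal F\mathbf X\rangle .$$
The matrix $\bar{\mathbf P}_G+\mathcal F\bar{\mathbf P}_G$ is at most $\bar{\mathbf Y}$ and is supported on the links counted in $\bar w_G$. Hence $\Gamma(\bar{\mathbf P}_G)\le\bar w_G$.

Let $\mathbf X\succeq0$ be nonzero and supported on $G$. Replacing $\bar{\mathbf P}_G$ by $\mathbf X/a_G(\mathbf X)$ preserves feasibility, so optimality gives $\Gamma(\mathbf X)\le\bar w_Ga_G(\mathbf X)$. By $\mathbf Q^\circ\succeq\mathbf N$, (12), and (8),
$$\langle\mathbf W\bar{\mathbf Y}^{-1},\mathbf X\rangle\le\Gamma(\mathbf X)+|\mathcal F\mathbf X|\le\frac{\omega\kappa}{S}|\mathbf X|\le\frac{|\mathbf X|}{5\kappa^2}.$$
Thus $\bar{\mathbf Y}^{-1}\preceq\mathbf N^{-1}/(5\kappa^2)$, which is (a). Every stationary point maximizes its own surrogate, so it also satisfies this bound.

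*Proof of (b).* Define
$$\mu=\frac{\kappa}{1-\sigma},\qquad\delta=\sigma\mu,\qquad\rho=\frac{\omega\delta}{1-\delta},\qquad c=\frac{1-\delta}{\mu}.$$
We use (8), $\eta/\kappa^3\le4/27$, and $\eta/\kappa^2\le1/4$. They give, in turn,
$$\sigma\le0.03,\quad\mu\le1.04\kappa,\quad\frac{\omega\mu}S\le\frac{0.208}{\kappa^2},\quad\delta\le0.052,\quad\rho\le\frac{0.22\eta}{\kappa^2}\le0.055 .$$
It follows that
$$3\rho+\rho^2+\frac{\omega\mu}S\le\frac{0.7}\kappa<\frac{0.9}\kappa\le c.\tag{13}$$

*Step 1 (the curve).* Let $\mathbf Y[t]$ be the geodesic from $\mathbf Y(\mathbf P^\circ)$ to $\mathbf Y(\mathbf P^\star)$, where $\mathbf P^\star$ is optimal. By (a) and Lemma 2(b), $\mathbf Y[t]\succeq2\kappa\mathbf N$.

Let $\mathcal E=\mathcal F+\mathcal F^3+\mathcal F^5+\cdots$, so that $(\mathcal I+\mathcal F)^{-1}=\mathcal I-\mathcal E+\mathcal F\mathcal E$. Put
$$\mathbf X[t]=(\mathcal I+\mathcal F)^{-1}(\mathbf Y[t]-\mathbf N),\qquad\mathbf Z=\mathcal E\mathbf Y[t],\qquad\mathbf M=(\mathcal I+\mathcal F)^{-1}\mathbf N .$$
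The curve $\mathbf X[t]$ joins $\mathbf P^\circ$ to $\mathbf P^\star$. It satisfies $\mathbf Y(\mathbf X[t])=\mathbf Y[t]$ and
$$\hat{\mathbf Q}:=\mathbf Q(\mathbf X[t])=\mathbf Z-\mathcal F\mathbf Z+\mathbf M.\tag{14}$$
From $\mathbf M=\sum_j\mathcal F^{2j}(\mathbf N-\mathcal F\mathbf N)=\mathbf N-\mathcal F\mathbf M$, we get $(1-\sigma)\mathbf N\preceq\mathbf M\preceq\mathbf N$. For $\mathbf P\in\mathcal P$,
$$\mathcal E\mathbf Y(\mathbf P)=\sum_{j\ge1}\mathcal F^j\mathbf P+\mathcal E\mathbf N\preceq\frac{\eta+\sigma}{1-\sigma}\mathbf N=(\mu-1)\mathbf N .$$
By Lemma 2(a), $\mathbf Z\preceq(\mu-1)\mathbf N$ for all $t$, and so $\mathcal F\mathbf Z\preceq(\delta-\sigma)\mathbf N$. Substituting in (14) gives
$$\mathbf Z+(1-\delta)\mathbf N\preceq\hat{\mathbf Q}\preceq\mu\mathbf N,\qquad\mathbf Z\preceq(1-c)\hat{\mathbf Q},\qquad\mathcal F\mathbf Z\preceq\rho\hat{\mathbf Q}.\tag{15}$$
In particular, $\mathbf X[t]=\mathbf Y[t]-\hat{\mathbf Q}\succeq0$.

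*Step 2 (concavity).* Let $\mathbf U=\mathcal E\mathbf Y'[t]$, $\mathbf V=\mathcal E\mathbf Y''[t]$, and $\alpha=\langle\mathbf W\hat{\mathbf Q}^{-1},\mathbf V\rangle$. By Lemma 2(a), $\left[\begin{smallmatrix}\mathbf Y&\mathbf Y'\\\mathbf Y'&\mathbf Y''\end{smallmatrix}\right]\succeq0$. The maps $\mathcal E$ and $\mathcal F\mathcal E$ are sums of congruences, so applying either one to all four entries preserves this inequality. Taking Schur complements and using (15), we obtain
$$\mathbf U\hat{\mathbf Q}^{-1}\mathbf U\preceq(1-c)\mathbf V,\qquad(\mathcal F\mathbf U)\hat{\mathbf Q}^{-1}(\mathcal F\mathbf U)\preceq\rho\,\mathcal F\mathbf V .$$
By (12) and (15), $|\mathbf V|\le\mu\alpha$ and $\langle\mathbf W\hat{\mathbf Q}^{-1},\mathcal F\mathbf V\rangle\le\sigma\omega|\mathbf V|/(1-\delta)\le\rho\alpha$.

In the norm $\|\mathbf R\|^2=\sum_lw_l\operatorname{tr}\big((\hat{\mathbf Q}_l^{-1}\mathbf R_l)^2\big)$, we thus have $\|\mathbf U\|^2\le(1-c)\alpha$ and $\|\mathcal F\mathbf U\|^2\le\rho^2\alpha$. Since $\ell(\mathbf Y[t])$ is affine in $t$,
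$$\frac{d^2}{dt^2}f(\mathbf X[t])=-\langle\mathbf W\hat{\mathbf Q}^{-1},\mathbf V-\mathcal F\mathbf V\rangle+\|\mathbf U-\mathcal F\mathbf U\|^2\le(-c+3\rho+\rho^2)\alpha.\tag{16}$$

Now select at most one constraint $k(G)$ in each group. Since $\mathbf X''=\mathbf Y''-\mathbf V+\mathcal F\mathbf V\succeq-\mathbf V$, (12) gives, summing over the selected constraints,
$$-\frac{d^2}{dt^2}\sum_G\bar w_G\big(\langle\mathbf A_{k(G)},\mathbf X[t]\rangle-1\big)\le\frac\omega S|\mathbf V|\le\frac{\omega\mu}S\alpha.\tag{17}$$
By (13), the sum of (16) and (17) is nonpositive. The function
$$\psi(t)=f(\mathbf X[t])-\sum_G\bar w_G\max\{a_G(\mathbf X[t])-1,0\}$$
is therefore a minimum of concave functions. Hence $\psi(t)\ge(1-t)f(\mathbf P^\circ)+tf^\star$.

*Step 3 (restoring feasibility).* For each group in turn, divide its blocks of $\mathbf X[t]$ by $\nu_G=\max\{a_G(\mathbf X[t]),1\}$. The result lies in $\mathcal P$. Each division lowers $\ell(\mathbf Y)$ by at most $\bar w_G\log\nu_G\le\bar w_G(\nu_G-1)$ and does not increase $\mathbf Q$. Thus
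$$\max_{\mathcal P}\varphi(\cdot;\mathbf P^\circ)\ge\psi(t)-\big(f(\mathbf X[t])-\varphi(\mathbf X[t];\mathbf P^\circ)\big).$$
By Lemma 2(a), $\pm(\mathbf Y[t]-\mathbf Y[0])\preceq(e^{tD}-1)\mathbf Y[0]$. Using (14), and (15) at $t=0$, we get for $t\le1/(8D)$
$$\pm(\hat{\mathbf Q}-\mathbf Q^\circ)\preceq(e^{tD}-1)(1+\rho)\mathbf Q^\circ\preceq3tD\,\mathbf Q^\circ .$$
Lemma 1(b) now gives (3), which proves (b).

Part (c) follows from (a), (b), and Lemma 1(c). ∎

### G. Proof of Theorem 4

We have $f(\mathbf P^{(j+1)})\ge f(\bar{\mathbf P})\ge\varphi(\bar{\mathbf P};\mathbf P^{(j)})\ge f(\mathbf P^{(j)})>0$. In particular $\bar{\mathbf P}\ne0$, so the rescaling is defined. All iterates are saturated. Under (8), they also satisfy the hypothesis of Theorem 3(b), by the choice of $\mathbf P^{(0)}$ and by Theorem 3(a). So all iterates are certifiable.

Let $\Delta_j=f^\star-f(\mathbf P^{(j)})$ and $C=36\bar wD^2$. By (4), $\Delta_{j+1}\le\Delta_j-\Delta_j^2/C$. While the gaps are positive, this implies $1/\Delta_{j+1}\ge1/\Delta_j+1/C$. Hence $\Delta_j\le C/j$.

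For the complexity claim, solve Step 1 only to accuracy $\min\{\epsilon^2/(2C),\min_lw_l/6\}$, with a feasible output $\mathbf P$. The rescaled output is saturated, so it is certifiable under Theorem 1. Under (8), the optimality of $\bar{\mathbf P}$ gives
$$\varphi(\bar{\mathbf P};\mathbf P^{(j)})-\varphi(\mathbf P;\mathbf P^{(j)})\ge(\lambda-1-\log\lambda)\min_lw_l$$
for every eigenvalue $\lambda$ of $\mathbf Y(\bar{\mathbf P})^{-1}\mathbf Y(\mathbf P)$. Since $\log2-1/2>1/6$, all $\lambda\ge1/2$. So Theorem 3(b) still applies.

As long as $\Delta_j\ge\epsilon$, we then have $\Delta_{j+1}\le\Delta_j-\Delta_j^2/(2C)$. An $\epsilon$-optimal iterate therefore occurs within $\lceil2C/\epsilon\rceil$ iterations, and we return the best iterate.

The number $D$ can be taken polynomial in the input length. The logarithms of the inner and outer radii of $\mathcal P$ and of the Lipschitz constant of $\varphi$ are also polynomially bounded in absolute value. Each subproblem is thus solvable in polynomial time, at a fixed polynomial precision, by the ellipsoid method [24]. ∎

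### H. Proof of Theorem 5

(a) Take the budget $p_1+p_2\le1$, both cross power gains equal to $\eta$, and direct power gains $s_1,s_2$ with $1/s_1+1/s_2=1/s$. The upper boundary of $\mathcal R$ is traced by $p_1+p_2=1$. With $u=p_2/(1+\eta p_1)$ and $c=(1+\eta)^2-1$, it is
$$r_1=\log\Big(1+s_1\frac{1-u}{1+cu}\Big),\qquad r_2=\log(1+s_2u).$$
As $s_1\to\infty$, we have $s_2\to s$, and $d^2r_1/dr_2^2$ at $u=0$ tends to $(1+c)(c-1-s)/s^2>0$. So the boundary is not concave for large $s_1$.

(b) Let $b=\eta/4$. Take unit direct gains, budgets $p_l\le4b^3$, and weights $(1-3/b,\,1,\,2)$. The only cross links are $1\to2$ and $2\to3$, each with power gain $b^{-2}$. For $b\ge6$, the parameters are as stated.

Since $f$ increases in $p_3$, set $p_3=4b^3$. Write $p_1=b^3u$ with $u\in[1,4]$, and $p_2=b^2z$ with $z\in[0,4b]$. Let $\theta=(1+bu)/b^2$. Uniformly in $u$ and $z$, and up to a term depending only on $b$,
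$$f=\Big(1-\frac3b\Big)\log u-\log(1+bu)+\log\frac{z+\theta}{(1+z)^2}+O(b^{-2}).$$
The last fraction has maximum $1/(4(1-\theta))$, attained at $z=1-2\theta$. Hence, again up to a term depending only on $b$,
$$\max_zf=\frac{h(u)}b+O(b^{-2}),\qquad h(u)=u-\frac1u-3\log u .$$
The function $h$ is strictly increasing on $[3,4]$, and $h(4)<0=h(1)$. For large $b$, a maximizer of $f$ over $\mathcal P\cap\{u\ge3\}$ therefore has $u>3$. It is a local maximum on $\mathcal P$, and it is worse than the best point with $u=1$. ∎

### I. Proof of Theorem 6

(a) Under a total power constraint, replacing every $\mathbf H_{li}$ by $\mathbf H_{il}^\dagger$ leaves the rate region unchanged [7, Theorem 2]. It also preserves (2). So we may assume $N_T>N_R=d$.

For some constant $\delta_0>0$, it is NP-hard to estimate the maximum cut $\mathrm{MC}$ of a 3-regular graph on $m$ vertices to within $\delta_0m$ [23]. Given such a graph, create a link of weight 3 for each vertex, and a link of weight 1 for each ordered pair $(i,j)$ of adjacent vertices. Then $L=4m$. Set $\bar p=Ld+m$.

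Let $g\ge\beta\ge1$ be perfect squares, and let $\mathbf v_\pm=\mathbf e_1\pm\mathbf e_{d+1}$. All direct channels are $\sqrt g\,[\mathbf I_d\ \ \mathbf 0]$. The first antenna of receiver $(i,j)$ hears transmitter $i$ through $\sqrt\beta\,\mathbf v_+^\top$ and transmitter $j$ through $\sqrt\beta\,\mathbf v_-^\top$. There is no other interference. Thus $\mathsf{INR}=2\beta\bar p$ and $\mathsf{SNR}\ge g$. We take $g\ge(1+2\beta\bar p)^c$.

*Upper bound.* Fix a feasible $\mathbf P$, and let $t_i=(\mathbf P_i)_{11}$ for each vertex $i$. Since $\mathbf v_+^\top\mathbf P_i\mathbf v_++\mathbf v_-^\top\mathbf P_i\mathbf v_-\ge2t_i$, there is a sign $s_i$ with $\mathbf v_{s_i}^\top\mathbf P_i\mathbf v_{s_i}\ge t_i$. Say that $i$ *hits* the three receivers that hear it through $\mathbf v_{s_i}$. Receiver $(i,j)$ is not hit exactly when $s_i=-$ and $s_j=+$. So at least $3m-\mathrm{MC}$ receivers are hit.

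All interference-plus-noise covariances are diagonal. By Hadamard's inequality, each rate is at most the sum of its $d$ single-antenna rates. Counting the terms of each vertex link three times gives $\bar w$ terms. A term with transmit power $p$ is at most $\log g+p$.

Pair the first-antenna term of each hit link with one of the three first-antenna terms of a vertex $i$ that hits it. The pair is at most
$$\log(1+gt_i)+\log\Big(1+\frac{gp}{1+\beta t_i}\Big)\le\log\frac g\beta+\log(1+\beta t_i+gp)\le2\log g-\log\beta+t_i+p .$$
Summing all terms, we get
$$f^\star\le\bar w\log g-(3m-\mathrm{MC})\log\beta+3\bar p .$$

*Lower bound.* Take the signs of a maximum cut. Vertex $i$ sends its first stream with covariance $\mathbf v_{s_i}\mathbf v_{s_i}^\top$. Every other stream uses its own antenna with unit power. Exactly $3m-\mathrm{MC}$ receivers see interference, of power at most $8\beta$. Therefore
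$$f^\star\ge\bar w\log g-(3m-\mathrm{MC})\log\beta-3m\log9 .$$

Since $\bar p=(4d+1)m$, for a large enough constant $\beta$ an estimate of $f^\star$ to within 1 determines $\mathrm{MC}$ to within $\delta_0m$.

For Remark 4, note that the beams in the lower bound have direct gain at least $g/2$. Any fixed beams with this property give a scalar network with $\mathsf{SNR}\ge g/2$ and $\mathsf{INR}\le2\beta\bar p$. For $c\ge3$, that network satisfies (7).

(b) Fix an integer $J>1/\delta$, and let $\xi=1/(2J)$. Take a graph with $m$ vertices and independence number $\alpha$. For each vertex $v$, create a link $v$ of weight $1+\xi$ and a link $v'$ of weight 1. Links $v$ and $v'$ interfere with each other, and so do the links $u,v$ of adjacent vertices. The direct power gains are $g=b^{2J-1}$, the cross power gains are $b^J$, and $\bar p=L=2m$. Then $\mathsf{SNR}=g$ and $\mathsf{INR}=Lb^J$.

Let $\Lambda=\log g$ and $E=\log(4+4L)$. Every rate is at most $\Lambda+\log(1+L)$. For two mutually interfering links, the product of their signal-to-interference-plus-noise ratios is at most $b^{2J-2}$. Hence either one of their rates is at most $\log2$, or the two rates sum to at most $(1-\xi)\Lambda+\log4$.

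It follows that $I=\{v:r_v>\Lambda/2+\log2\}$ is an independent set, and that $r_v+r_{v'}\le\Lambda+E$ always. So the pair $v,v'$ contributes at most $(1+\xi)\Lambda+2E$ to $f$. If $v\notin I$, it contributes at most $\Lambda+2E$, by the following three cases:

- If $r_v\le\log2$, the contribution is at most $\Lambda+E$.
- If $r_{v'}\le\log2$, it is at most $(1+\xi)(\Lambda/2+\log2)+\log2$.
- Otherwise, it is at most $(1+\xi)\big((1-\xi)\Lambda+\log4\big)$.

Conversely, give unit power to the links $v$ of a maximum independent set and to the links $v'$ of all other vertices. No active link sees interference. Therefore
$$\Lambda(m+\xi\alpha)\le f^\star\le\Lambda(m+\xi\alpha)+2mE .$$
Choose $b$ to be a power of 4 with $\xi\Lambda>2mE+2$ and $b^{2J-1}\ge(1+Lb^J)^{2-\delta}$. Since $J(2-\delta)<2J-1$, polynomially many bits suffice. An estimate of $f^\star$ to within 1 then determines $\alpha$, whose computation is NP-hard. ∎
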